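# MINIMIZING CONVEX FUNCTIONS OF A KNOWN TAME FORM WITH AN INEXACT BLACK BOX

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study minimization over a ball of a normalized convex function, given by a black box that returns one linearization with error at most $\eta$. The function is assumed to lie within $\eta$ of an unknown member of a known family, which has finitely many real parameters and is definable in an arbitrary o-minimal structure. We prove that an $\varepsilon$-minimizer can be found with $O(\ln\ln(1/\varepsilon))$ calls if $\eta\le\varepsilon^2$. This order cannot be improved for deterministic methods, even with exact answers. If $\eta$ is as large as $\varepsilon/2$, then $O((\ln\ln(1/\varepsilon))^2)$ calls suffice. The bounds are global and uniform over the family, and need no active index, growth condition, nondegeneracy or transversality. For semialgebraic families the constant is polynomial in the numbers of variables and parameters, and logarithmic in the number and degree of the pieces. For piecewise $C^2$ functions with quadratic growth, $n(n+1)$ further calls identify the $\mathcal V$-space asymptotically. Only calls are counted; the work between calls is unrestricted.

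**Key words.** nonsmooth convex minimization, inexact oracle, oracle complexity, o-minimal structure, cutting planes, $\mathcal{VU}$-decomposition.

**AMS subject classifications.** 90C25, 90C60, 65K05, 14P10, 03C64.

## 1 Introduction

This paper deals with the problem

$$\min_{x\in B} f(x),\qquad f:\Re^n\to\Re\ \text{convex},\quad |f|\le 1\ \text{on } 2B, \tag{1.1}$$

where $B$ is the closed unit ball. At any $x\in\Re^n$, a black box returns an affine function $\ell_x$ such that

$$\ell_x\le f\ \text{ on }\Re^n,\qquad \ell_x(x)\ge f(x)-\eta . \tag{1.2}$$

For $\eta=0$ this is a value and a subgradient. For $\eta>0$ it is the usual inexact model of bundle methods [10, 17, 21], and the errors may be adversarial. Without further information, the number of calls needed for a small accuracy $\varepsilon$ is of order $n\ln(1/\varepsilon)$ [16].

Nonsmooth functions in applications have structure, and a long-standing aim is to turn it into superlinear convergence without opening the box [15]. The $\mathcal{VU}$-algorithm [14] does so in terms of serious steps. Daniilidis, Sagastizábal and Solodov [5] showed that the subspaces it needs can be recovered from the bundle. Their result is local, and assumes exact answers, an active index with each answer, nondegeneracy and strong transversality.

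Later methods are superlinear in the number of calls, under other hypotheses. The method of [3] needs a sharp minimum and the optimal value. Those of [7, 11] use higher derivatives and growth conditions. Their fast rates start in a neighbourhood that depends on the function. The global results of [12, 23] for unknown smooth pieces give linear rates under quadratic growth. Exact methods for polyhedral problems depend on the size or conditioning of the data [4, 9]. A doubly logarithmic dependence on the accuracy is classical when a semialgebraic problem is known completely [19].

We show that it is enough to know the *form* of the function approximately, and that the gain survives errors almost as large as the required accuracy. Suppose that $f$ is within $\eta$ of a member of a known tame family with $p$ unknown parameters (Section 2.1). Theorem 3.8 gives a deterministic method whose number of calls is at most

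$$C\ln\ln(1/\varepsilon)\ \ \text{if }\eta\le\varepsilon^2,\qquad\qquad C\,(\ln\ln(1/\varepsilon))^2\ \ \text{if }\eta\le\varepsilon/2,$$

where $C$ depends only on the family. Three features matter.

- The speed does not come from reading infinitely many digits of an answer. The method reaches the noise level, beyond which no method can go.
- Every o-minimal structure is allowed. Thus $f$ may be infinitely flat at its minimizers, where no Hölder error bound holds.
- For semialgebraic families $C$ is polynomial in the size of the description. Since the family need only approximate $f$, polynomial constants also follow for analytic pieces, at the price of one more factor $\ln\ln(1/\varepsilon)$ (Corollary 3.9).

The proof maintains a thin set that forecasts the answers of the box. We view this set through affine "windows" fitted to the sublevel sets of $f$, and group the windows into a bounded number of connected cells in which it looks the same. If the cell of the true window is small, a short list locates the window, however deep its level is. If the cell is large, sliding the window through it produces an answer outside the forecast. The latter happens at most $p$ times before the method gains a fixed fraction of the digits separating it from the noise.

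Three tools are borrowed: search by centerpoints [8, 13, 18], the greedy simplex of [2], and Vitushkin's way of counting boxes [22]. The result concerns information. We do not claim a polynomial running time, nor that standard bundle methods attain these rates.

We write $\|\cdot\|$ for the Euclidean norm and $|X|$ for cardinality. A set $X$ is *$r$-dense in $A$* if every point of $A$ is within distance $r$ of $X$. A ball of radius $r'$ in $\Re^n$ has such a set with $\ln|X|=O(n\ln(2+r'/r))$. A *box* is a product of compact intervals. The symbol poly denotes a polynomial with absolute degree and coefficients.

## 2 Tame description of the function structure

### 2.1 Structure families

Fix an o-minimal structure on the real field, and call its sets *definable* [6]. The reader may think of semialgebraic sets, or of sets described by first-order formulas involving polynomials and the exponential.

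A *structure family* is a definable set $\mathcal S\subset\Re^{n+1}\times\Re^p$ all of whose fibres $S_\theta\subset\Re^{n+1}$, $\theta\in\Re^p$, have empty interior. Our structural assumption is the following:

$$\exists\,\theta\in\Re^p\quad\forall x\in 2B\quad\exists\, r:\qquad (x,r)\in S_\theta,\quad |f(x)-r|\le\eta. \tag{2.1}$$

The method knows $\mathcal S$ but not $\theta$, which is not assumed bounded. The fibres need not be graphs or have any convexity, and $\theta$ need not determine $f$. We say that $\mathcal S$ is *semialgebraic of complexity $D\ge2$* if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$.

After rescaling as in (1.1), the following classes are covered.

- **Piecewise defined functions.** If $f(x)\in\{f_j(x,\theta):j=0,\dots,m\}$ with definable $f_j$, let $S_\theta$ be the union of their graphs. For the quadratic pieces of [5], with all coefficients unknown, $p=(m+1)(n+1)(n+2)/2$ and $D=\max\{m+1,3\}$.
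- **Lagrangian duals.** Let $f(x)=\max_{y\in Y}\{\langle c,y\rangle+\langle x,b-Ay\rangle\}$, with $A,b,c$ and $Y\subset\{0,1\}^k$ unknown. Then $p=(n+1)k+n$ and $\ln D=O(k)$. An $\eta$-optimal $y$ gives (1.2).
- **Eigenvalue functions and value functions of semidefinite programs**, with unknown data. By quantifier elimination, $p$ and $\ln D$ are polynomial in the dimensions.
- **Formulas with exponentials, logarithms, real powers, maxima and partial minimization**, with unknown real constants.

### 2.2 Counting components and boxes

We use the following standard facts.

**(F1)** [6, Chapters 3 and 4] Sets described by first-order formulas from definable sets are definable. The members of a definable family have a bounded number of connected components. Projection and closure do not increase dimension. A definable set with fibres of dimension at most $k$ over $\Re^p$ has dimension at most $k+p$. A definable subset of $\Re^d$ has empty interior exactly when its dimension is less than $d$. The boundary of a definable set has empty interior.

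**(F2)** [1, Chapters 7 and 14] Consider a formula with $k$ variables, at most $D$ polynomials of degree at most $D$, and a number of quantifier blocks bounded by an absolute constant. It defines a semialgebraic set of complexity $D^{\mathrm{poly}(k)}$. Moreover, the sign conditions on $s$ polynomials of degree at most $\Delta$ in $\Re^k$ have $(2s\Delta)^{O(k)}$ connected components in total.

The next estimate is classical [22]. We include the form we need.

**Lemma 2.1. (Boxes met by a thin set)** *Let $A\subset\Re^d$ be closed with empty interior. Suppose that each translate of a coordinate subspace, including $\Re^d$, meets $A$ in at most $b$ components. Cut a box into $M^d$ boxes by dividing each edge into $M$ intervals. Then at most $24^d\,b\,M^{d-1}$ of these boxes meet $A$.*

**Proof.** Move the hyperplanes of the grid slightly, the outer ones outwards, so that no vertex lies in $A$. Each new box meets at most $3^d$ old ones.

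If a new box meets $A$, take a face of least dimension that does so. This face has positive dimension and its relative boundary misses $A$. It therefore contains a whole component of the intersection of $A$ with its affine hull. There are at most $2^d(M+1)^{d-1}\le4^dM^{d-1}$ such hulls, and a face belongs to at most $2^d$ boxes. ∎

## 3 Exploiting the structure by inexact cutting planes

We first remove the constraint. Put

$$F(x)=f(x)+\max\{0,\|x\|^2-1\},\qquad F^*=\min F,\qquad K(h)=\{x:F(x)\le F^*+h\}.$$

Subgradients of $f$ on $B$ have norm at most 2, so $F(x)\ge f(x/\|x\|)+(\|x\|-1)^2$ for $\|x\|\ge1$. Hence $F^*=\min_Bf$, and projection onto $B$ does not increase $F$. Also,

$$K(h)\subset(1+\sqrt h)B,\qquad F\le F^*+5\ \text{on }2B,\qquad F\ \text{is 7-Lipschitz on }\tfrac32B. \tag{3.1}$$

Adding a linearization of the penalty to $\ell_x$ gives a black box for $F$. Denote the returned value by $\tilde F(x)\in[F(x)-\eta,F(x)]$, and call $(x,\tilde F(x))$ an *answer*. We never call the box twice at one point.

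We shift each $S_\theta$ vertically by the penalty, keeping the notation. Then, for one fixed $\theta$, every answer with $x\in2B$ is within vertical distance $2\eta$ of $S_\theta$.

### 3.1 Windows

**Lemma 3.1. (Competing with a finite set)** *Let $X\subset\Re^n$ be finite and nonempty. Each of the following tasks takes at most $1+(n+1)\ln|X|$ calls.*

*(i) Find $\hat x$ with $\tilde F(\hat x)\le\min_XF$.*

*(ii) Given $u$, $r$ and a point $x^0$ with $\tilde F(x^0)\le r$, find $\hat x$ with $\tilde F(\hat x)\le r$ and $\langle u,\hat x\rangle\ge\langle u,x\rangle$ for all $x\in X$ such that $F(x)\le r$.*

The point $\hat x$ need not belong to $X$.

**Proof.** Every finite set has a centerpoint $y$: each closed halfspace containing $y$ contains at least a fraction $1/(n+1)$ of the set [18]. Call the box at a centerpoint of the remaining points, and let $g$ be the returned slope.

For (i), discard all $x$ with $\langle g,x-y\rangle\ge0$. They satisfy $F(x)\ge\tilde F(y)$. For (ii), do the same if $\tilde F(y)>r$. Otherwise record $y$ and discard all $x$ with $\langle u,x\rangle\le\langle u,y\rangle$.

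No point remains after the stated number of calls. Return the best point called in (i), and the best among $x^0$ and the recorded points in (ii). ∎

A *frame at level $h>0$* is a pair $W=(T,c)$, with $T$ an invertible affine map of $\Re^n$ and $c\in\Re$. The point $(Tz,c+hs)$ has *$W$-coordinates* $(z,s)$. Set

$$\phi_W(z)=\frac{F(Tz)-c}{h},\qquad \tilde\phi_W(z)=\frac{\tilde F(Tz)-c}{h},\qquad \kappa=12n^23^n.$$

The frame is a *window* if

$$\phi_W\le7\ \text{ on }B,\qquad \phi_W(z)\ge\max\{2,\|z\|/\kappa\}\ \text{ for all }z. \tag{3.2}$$

A window satisfies $2\le\min\phi_W\le7$ and $T(B)\subset K(5h)$. If $W,W'$ are windows at levels $h,h'$, then $\phi_W\le7+5h'/h$ on $T^{-1}T'(B)$. Consequently,

$$T^{-1}T'\ \text{ is Lipschitz with constant }\ 12\kappa\max\{1,h'/h\}. \tag{3.3}$$

A set $X$ *resolves* the level $h$ if it meets $\frac34x+\frac14K(h)$ for every $x\in K(3h)$. In that case $\min_XF\le F^*+h/4$. For a window $W$ at level $h$ and any $h'\le h$,

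$$X\ \text{resolves }h'\ \text{ whenever }\ T^{-1}X\ \text{is }\frac{h'}{20h}\text{-dense in }10\kappa B. \tag{3.4}$$

Indeed, $T^{-1}K(3h)\subset10\kappa B$. Contracting $B$ towards a minimizer of $\phi_W$ shows that $T^{-1}K(h')$ contains a ball of radius $h'/(5h)$.

**Proposition 3.2. (Trying a level)** *Given $h\ge8\eta$ and a finite nonempty $X$, a procedure making $\mathrm{poly}(n)\ln(2|X|)$ calls either returns a window at level $h$ or reports failure. It does not fail if $X$ resolves $h$.*

**Proof.** Obtain $x^0$ from Lemma 3.1(i). Put $c=\tilde F(x^0)-4h$ and $r=c+6h$.

For $k=1,\dots,n$, choose $u_k\ne0$ orthogonal to $x^j-x^0$ for all $j<k$. Apply Lemma 3.1(ii) with $\pm u_k$, and let $x^k$ be the output with the larger value of $|\langle u_k,\cdot-x^0\rangle|$. Fail if $x^0,\dots,x^n$ are affinely dependent. Otherwise set

$$Tz=x^0+\frac1{2n}\sum_{j=1}^n(1+z_j)(x^j-x^0),\qquad R_0=2n3^n.$$

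Let $Y$ be $\frac14$-dense in $[-2R_0,2R_0]^n$. On $T(Y)$, run Lemma 3.1(i), and run Lemma 3.1(ii) with the bound $r$ and each objective $\pm z_j$. Accept $W=(T,c)$ if the first output has $\tilde\phi_W\ge7/2$ and all the others have $\|z\|_\infty\le R_0$. Otherwise fail.

*An accepted frame is a window.* The set $T(B)$ lies in the simplex spanned by the $x^j$, so $\phi_W\le6+\frac18$ on $B$. At $z^0=(-1,\dots,-1)$ we have $\phi_W\le4+\frac18$.

Suppose that $\phi_W(z)\le5$ and $\|z\|_\infty=2R_0$. A point of $Y$ in $\frac34z+\frac14B$ then has $\phi_W\le6$ and sup-norm above $R_0$, contrary to acceptance. By convexity, $\{\phi_W\le5\}\subset[-2R_0,2R_0]^n$.

Taking a point of $Y$ in $\frac34z^*+\frac14B$, with $z^*$ a minimizer, gives

$$\tfrac72\le\tfrac34\min\phi_W+\tfrac14\left(6+\tfrac18\right).$$

Thus $\phi_W\ge2$. Finally, if $s=\phi_W(z)$, then $\phi_W\le5$ at $z^0+(z-z^0)/(2s)$. This yields $\|z\|\le6\sqrt nR_0s\le\kappa s$.

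*There is no failure if $X$ resolves $h$.* In this case $F^*-\eta\le\tilde F(x^0)\le F^*+h/4$. The set $K'=\{F\le r+\eta\}$ contains all outputs of Lemma 3.1(ii), and $K(h)\subset K'\subset K(3h)$.

For $x\in K'$, a point $y\in X\cap(\frac34x+\frac14K(h))$ satisfies $F(y)\le r+\eta-h/4\le r$. Choosing $x$ to maximize $|\langle u_k,x-x^0\rangle|$ over $K'$, we get

$$|\langle u_k,x^k-x^0\rangle|\ \ge\ \tfrac12\max_{x\in K'}|\langle u_k,x-x^0\rangle|\ >\ 0 .$$

So the $x^j$ are affinely independent. If $x^0+\sum_j\alpha_j(x^j-x^0)\in K'$, the same inequality gives $|\alpha_k|\le2+2\sum_{j>k}|\alpha_j|$. Hence $\sum_j|\alpha_j|\le3^n-1$, and $T^{-1}K'\subset[-R_0,R_0]^n$. Lastly, every returned value is at least $F^*-\eta\ge\tilde F(x^0)-h/2$. Both tests are passed. ∎

### 3.2 Forecasting the answers

From now on $\eta>0$. Put

$$q=p+1,\qquad R=120n\kappa,\qquad L=\ln(2+1/\eta),\qquad \Omega=[-R,R]^n\times[-1,1/\eta].$$

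In a window the function may be very steep, so we measure heights logarithmically. The *size* of a horizontal interval is its length divided by $2R$. The size of a vertical interval $[s,s']$ is $L^{-1}\ln\frac{2+s'}{2+s}$, which is at most its length. A *$\rho$-box* in $\Omega^k$ is a box all of whose edges have size $\rho$.

**The constant $\nu$.** Five kinds of sets are defined below: $\Sigma$, $A_{i,t}$, $\mathcal H_W$, $J_W(z)$ and $\mathcal N_W$. In their definitions, regard all frames, points, thresholds and tolerances as free real parameters. The condition that a vertical edge have size $\rho$ is linear in its endpoints, with parameter $e^{L\rho}$. These sets thus belong to finitely many definable families that depend only on $\mathcal S$.

By (F1) and Lemma 2.1, there is an integer $\nu\ge q(100nR)^{3n+3}$, depending only on $\mathcal S$, such that each of these sets $A\subset\Re^d$ has the following property.

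**(T)** *The set $A$ has at most $\nu$ components. When any box is cut into $M^d$ boxes as in Lemma 2.1, the boundary of $A$ meets at most $\nu M^{d-1}$ of them.*

All the defining formulas have $\mathrm{poly}(n,p)$ variables and an absolutely bounded number of quantifier blocks. In the semialgebraic case, (F2) therefore allows

$$\ln\nu\le\mathrm{poly}(n,p)\ln D. \tag{3.5}$$

**Stages.** A *stage* starts from a window $W_0=(T_0,c_0)$ at a level $h_0$ satisfying

$$\eta\,(\nu^{11}L)^{2q}\le h_0\le2^{-7}. \tag{3.6}$$

Its goal is a window at the level $h_1=h_0(\eta/h_0)^{1/(2q)}$. Set

$$\lambda=(8\nu\eta/h_0)^{1/q},\qquad M=\lceil\nu^6L\rceil .$$

Since $\lambda\le8\nu(h_1/h_0)^2$ and $h_1/h_0\le1/(\nu^{11}L)$, we have

$$\nu^2\lambda\le\frac{h_1}{\nu Mh_0},\qquad\text{and also}\qquad h_1\ge\sqrt{h_0\eta}\ge\nu^4\eta. \tag{3.7}$$

In this subsection we work in $W_0$-coordinates. An answer is *usable* if $x\in2B$ and its coordinates lie in $\Omega$.

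Let $\Sigma$ be the closure of the set of $q$-tuples of points lying in a common fibre $S_\theta$. Its dimension is at most $p+qn<q(n+1)$, so it has empty interior. Let $E$ be the closed set of tuples obtained from those of $\Sigma$ by changing each height by at most $2\eta/h_0$.

For $0\le k\le q$, call $(w_1,\dots,w_k)\in\Omega^k$ *dependent* if

$$\{(w_1,\dots,w_k)\}\times Q\subset E\quad\text{for some }\lambda^{q-k}\text{-box }Q\subset\Omega^{q-k}.$$

For $k=q$ this means that the tuple belongs to $E$. Otherwise the tuple is *independent*. The *forecast* of an independent tuple with $k<q$ is

$$\mathcal H=\{w\in\Omega:(w_1,\dots,w_k,w)\ \text{is dependent}\}.$$

**Proposition 3.3. (Forecasts are thin and are rarely wrong)** *The empty tuple is independent, and any $q$ usable answers are dependent. No forecast contains a $\nu^2\lambda$-box.*

**Proof.** Any $q$ usable answers form a point of $E$, by (2.1).

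Suppose that $E$ contains a $\lambda^q$-box. Cut each edge into $2\nu$ parts of equal size. By (T), one of the resulting boxes misses $\Sigma$. Its vertical edges have length at least $4\eta/h_0$, so its Euclidean center is not in $E$. This contradiction shows that the empty tuple is independent.

Now suppose that the forecast of $(w_1,\dots,w_k)$ contains a $\nu^2\lambda$-box $P$. If $k=q-1$, the tuple is dependent by definition, a contradiction. Otherwise put $\rho=\lambda^{q-k-1}$.

For $w\in\mathcal H$, the lower corners of the $\rho$-boxes that show dependence of $(w_1,\dots,w_k,w)$ form a nonempty compact set. Let $\gamma(w)$ be its lexicographically least element. Divide each edge of $\Omega^{q-k-1}$ into intervals of size at most $\rho/2$, using at most $4/\rho$ division points $t$. This defines at most $4(n+1)q/\rho$ sets

$$A_{i,t}=\{w\in\mathcal H:\gamma_i(w)\le t\}.$$

Cut each edge of $P$ into $\lfloor\nu^2/\rho\rfloor$ parts of equal size. This number exceeds $4\nu(n+1)q/\rho$. By (T), one of the resulting boxes, say $P'$, misses the boundaries of all the $A_{i,t}$. Its edges have size at least $\lambda\rho$.

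On $P'$ each $\gamma_i$ stays in a single interval of the division. The $\rho$-boxes with corners $\gamma(w)$, $w\in P'$, therefore contain a common $\rho/2$-box $Q$. Then

$$\{(w_1,\dots,w_k)\}\times P'\times Q\subset E.$$

As $\lambda\le1/2$, the tuple is dependent, again a contradiction. ∎

### 3.3 Sliding a window

Fix a forecast $\mathcal H$. For a frame $W$ at a level $h\in[h_1,h_0]$, let $\mathcal H_W$ be the same set written in $W$-coordinates. Put

$$\delta=R/M,\qquad\tau=\nu^{-2},\qquad\sigma=\nu^{-4},\qquad\Pi=[1-R,R-1]^n\times[0,16].$$

The heights forecast near $z$ form the set

$$J_W(z)=\{t\in[-1,1/\eta]:(z',t)\in\mathcal H_W\ \text{for some }z'\text{ with }\|z'-z\|\le\delta\}.$$

A point $(z,s)\in\Pi$ is *clear* for $W$ if

$$J_W(z)\ \text{misses }[s-\tau,s+\tau]\ \text{ and contains no interval }[t,\,t+\sigma(2+t)],\ t\ge-1. \tag{3.8}$$

Let $\mathcal N_W$ be the set of points of $\Pi$ that are not clear. In the next lemma it is essential that $G$ does not depend on $\eta$.

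**Lemma 3.4. (Density of clear points)** *There is a finite set $G\subset\Pi$, depending only on $n$ and $\nu$, with $\ln|G|=O(n\ln\nu)$ and the following property. For every window $W$ at a level in $[h_1,h_0]$, the points of $G$ that are clear for $W$ are $1/(8n)$-dense in $\Pi$.*

**Proof.** We first show that $\mathcal H_W$ contains no $1/M$-box. Suppose that it does, and write this box in $W_0$-coordinates. By (3.3), its horizontal part contains a cube with edges of size $h/(12\sqrt n\,\kappa Mh_0)$.

Heights transform by $s_0=(c-c_0+hs)/h_0$, where $c-c_0\le7h_0$. Hence $2+s_0\le10(2+s)$, and

$$\frac{d\ln(2+s_0)}{d\ln(2+s)}\ge\frac{h}{10h_0}.$$

The vertical edge thus has size at least $h/(10Mh_0)$. By (3.7), $\mathcal H$ contains a $\nu^2\lambda$-box, contrary to Proposition 3.3.

Cut $\Omega$ into $1/M$-boxes. Those that meet $\mathcal H_W$ must meet its boundary, so there are at most $\nu M^n$ of them. Let $m(z)$ count those whose horizontal projection meets $z+\delta B$. Then

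$$\int m(z)\,dz\le\nu(4R)^n.$$

For $z\in[1-R,R-1]^n$, the set $J_W(z)$ is covered by $m(z)$ intervals of size $1/M$, and $L/M\le\sigma\tau$. If the second condition in (3.8) fails, then $m(z)L/M\ge\sigma/2$, so $16\le32\tau m(z)$. If it holds, each interval excludes a set of heights $s\in[0,16]$ of length at most $3\tau$. In both cases the heights that are not clear have measure at most $32\tau m(z)$. With $a=1/(8n(n+1))$, we obtain

$$\operatorname{vol}\mathcal N_W\le32(4R)^n/\nu<a^{n+1}/2.$$

Tile $\Pi$ by Euclidean cubes of side $a$. Cut each tile into $(2\nu)^{n+1}$ equal cubes, and let $G$ consist of their centers. By (T), at most half of the cubes of a tile meet the boundary of $\mathcal N_W$. If all their centers were in $\mathcal N_W$, at least half of the tile would be too, which is impossible. So each tile contains a clear point of $G$. Its diameter is at most $1/(8n)$. ∎

Group the frames at level $h$ according to which points of $G$ are clear for them. The connected components of these groups are called *cells*. By (F1), applied to each subset of $G$, the number of cells is at most a constant $\nu^*\ge\nu$ that depends only on $\mathcal S$. In the semialgebraic case, (F2) and (3.5) give

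$$\ln\nu^*\le\mathrm{poly}(n,p)\ln D. \tag{3.9}$$

Let $W=(T,c)$ be a window and $W'=(T',c')$ a frame at the same level. Write $U=T^{-1}T'$ and $b=(c'-c)/h$, so that $\phi_{W'}=\phi_W\circ U-b$. We say that $W'$ is *near* $W$ if

$$U(B)\subset RB,\qquad U^{-1}(B)\subset RB,\qquad|b|\le15 .$$

A point $(z,s)$ is *above* for a frame $W'$ if $s\ge\tilde\phi_{W'}(z)$, and *below* otherwise. One call decides which.

**Lemma 3.5. (A distant frame moves a clear point across the graph)** *Let $W$ be a window at a level in $[h_1,h_0]$, and let $W'$ be a frame at that level that is not near $W$. With $O(n)$ calls one finds a point of $G$, clear for $W$ and with $\|z\|\le R$, that is above for one of the two frames and below for the other.*

**Proof.** Let $r=1/(8n)$. By Lemma 3.4, choose clear points of $G$ within $r$ of the $2n$ points $(\pm e_i/2,8)$. They are above for $W$. We are done unless they are all above for $W'$.

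In that case $\phi_{W'}\le9$ on the convex hull of their horizontal parts, which contains $2rB$. Since $\phi_W\ge2$, it follows that $b\ge-7$. Hence $\phi_{W'}\le7-b\le14$ on $U^{-1}(B)$.

If $U^{-1}(B)\not\subset RB$, take $y$ with $\|y\|=R$ on a segment from $0$ to a point of $U^{-1}(B)$. Then $\phi_{W'}\le12$ on $y/2+rB$. A clear point within $r$ of $(y/2,15)$ is above for $W'$, and it is below for $W$ by (3.2).

If $U^{-1}(B)\subset RB$ and $b>15$, take $y=U^{-1}(0)$. Then $\phi_{W'}\le(9+7-b)/2<1/2$ on $y/2+rB$. A clear point within $r$ of $(y/2,1)$ is above for $W'$ and below for $W$.

In the remaining case $|b|\le15$, and $\phi_W\le24$ on $U(2rB)$. Thus $U(2rB)\subset24\kappa B$, which gives $U(B)\subset120n\kappa B$. Then $W'$ is near $W$, contrary to the hypothesis. ∎

**Proposition 3.6. (A large cell refutes the forecast)** *Let $W$ be a window at a level $h\in[h_1,h_0]$ whose cell contains a frame not near $W$. Then $O(n^2\ln M)$ calls produce a usable answer outside $\mathcal H$.*

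**Proof.** Measure differences of frames by the norm

$$\|(U,b)\|=\max\Big\{|b|,\ \max_{z\in RB}\|Uz\|\Big\}.$$

The cell is connected. It therefore contains a finite chain, with steps at most $1/(3M)$, from $W$ to a frame not near $W$. Take a shortest such chain. All its members except the last are near $W$, and so have norm at most $2R^2$. Nonconsecutive members are more than $1/(3M)$ apart. A volume comparison in dimension $n^2+n+1$ bounds the logarithm of its length by $O(n^2\ln M)$.

Apply Lemma 3.5 to the two ends, obtaining $(z,s)$. This point is clear for every frame of the cell. Bisection along the chain finds consecutive frames for which it lies on opposite sides.

Let $W'$ be the earlier of the two. It is near $W$, and we now use its coordinates. The two corresponding calls were made at $z$ and at a point within $\delta/3$ of $z$. The offsets of the two frames differ by at most $\tau$. We may thus label these points $z_-$ and $z_+$ so that

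$$\tilde\phi_{W'}(z_-)\le s+\tau,\qquad\tilde\phi_{W'}(z_+)\ge s-\tau .$$

Put $z(u)=z_-+u(z_+-z_-)$ for $0\le u\le2$. These points lie within $\delta$ of both $z$ and $z_-$.

*Answers at these points are usable.* We have $\phi_{W'}(z_-)\le17$, so $x_-=T'z_-$ belongs to $K(30h)$. Hence $\|x_-\|\le3/2$ and $\|T_0^{-1}x_-\|\le37\kappa$. By (3.3), the $W_0$-coordinates of $T'z(u)$ differ from those of $x_-$ by at most $12\kappa R\delta\le1/4$. Since $T_0(B)\subset2B$, the map $T_0$ is 2-Lipschitz, and so $T'z(u)\in2B$.

By (3.1), the heights of these answers in both $W_0$ and $W'$ are at most $5/h+22\le1/\eta$. In $W_0$ they are positive. The answers are therefore usable. Moreover, such an answer is outside $\mathcal H$ if its $W'$-height is at least $-1$ and is not in $J=J_{W'}(z)$.

*Finding a height outside $J$.* If the height at $z_-$ or $z_+$ is within $\tau$ of $s$, we are done by (3.8). Otherwise the convex function $\psi(u)=\phi_{W'}(z(u))-s$ satisfies $\psi(0)\le0$ and $\psi(1)\ge\tau$. Hence $\psi(u)/u$ is nondecreasing for $u>0$.

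Put $u_i=1+i/\nu$ and $t_i=\tilde\phi_{W'}(z(u_i))$ for $i=0,\dots,\nu$. Since $\eta/h\le\nu^{-4}$ and $2+t_i\le19\psi(u_i)/\tau$, for $j>i$ we have

$$t_j-t_i\ \ge\ \frac{\psi(u_i)}{2\nu}-\frac\eta h\ \ge\ \frac{\psi(u_i)}{4\nu}\ \ge\ \sigma(2+t_i).$$

By (3.8), no two of the $t_i$ lie in the same component of $J$.

Number the at most $\nu$ components of $J$ in increasing order. When $t_i\in J$, let $k(i)$ be the number of its component. Call the box for $i=0$ and $j=\nu$. Unless one of these heights is outside $J$, we have

$$k(j)-k(i)<j-i.$$

Call the middle index. Either its height is outside $J$, or this inequality holds on one of the two halves, and we continue there. The inequality is impossible for $j=i+1$. So a height outside $J$ appears within $O(\ln\nu)$ calls. ∎

**Proposition 3.7. (Cost of a stage)** *From a window at a level $h_0$ satisfying (3.6), a window at level $h_1$ is obtained with at most $q\,\mathrm{poly}(n)\,\ln\nu^*\,\ln(2L)$ calls.*

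**Proof.** We keep an independent tuple of usable answers, initially empty, and its forecast $\mathcal H$.

Let $Y$ be $1/(20R)$-dense in $20\kappa RB$. For each level $h$, choose one frame $(T',c')$ in every cell, and let $X_h$ be the union of the sets $T'(Y)$. This requires no calls, and $\ln|X_h|\le\ln\nu^*+\mathrm{poly}(n)$. By (3.4),

$$X_h\ \text{resolves }h\ \text{ if some chosen frame is near a window at level }h. \tag{3.10}$$

Take a decreasing sequence of $O(L)$ levels from $h_0$ to $h_1$, each at least half the preceding one. To *try* a level $h$ is to apply Proposition 3.2 with $X_h$.

First try $h_1$. If this succeeds, the stage is complete. Otherwise, $O(\ln(2L))$ trials by bisection give two consecutive levels such that we have a window at the higher one, while the trial failed at the lower one, say $h$.

By (3.4) and Proposition 3.2, the window at the higher level yields a window $W$ at level $h$ with $\mathrm{poly}(n)$ calls. The failed trial shows that $X_h$ does not resolve $h$. By (3.10), the frame chosen in the cell of $W$ is not near $W$.

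Proposition 3.6 now gives a usable answer outside $\mathcal H$. Append it to the tuple, which remains independent by the definition of $\mathcal H$, and repeat with the new forecast. By Proposition 3.3, at most $q-1$ answers can be appended. The bound follows, since $\ln M=O(\ln\nu+\ln L)$. ∎

### 3.4 The main result

**Theorem 3.8. (Doubly logarithmic number of inexact calls)** *Let $\mathcal S$ be a structure family, definable in an o-minimal structure on the real field. There is a constant $C$, depending only on $\mathcal S$, with the following property.*

*For $0<\varepsilon\le1/16$ and $0\le\eta\le\varepsilon/2$, there is a deterministic method which, for every $f$ satisfying (1.1) and (2.1) and every black box satisfying (1.2), returns $\hat x\in B$ with $f(\hat x)\le\min_Bf+\varepsilon$. The number of calls is at most*

$$C\ln\ln(1/\varepsilon)\quad\text{if }\eta\le\varepsilon^2,\qquad\qquad C\,(\ln\ln(1/\varepsilon))^2\quad\text{in all cases}.$$

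*If $\mathcal S$ is semialgebraic of complexity $D$, one can take $C=\mathrm{poly}(n,p)\ln D$.*

**Proof.** If $\varepsilon>2^{-9}$, apply Lemma 3.1(i) to an $\varepsilon/4$-dense subset of $B$ and project the output onto $B$. Assume now that $\varepsilon\le2^{-9}$.

Increasing $\eta$ preserves the hypotheses, so we may take $\eta=\varepsilon^2$ or $\eta=\varepsilon/2$. In both cases $\ln(2L)=O(\ln\ln(1/\varepsilon))$.

By (3.1), a $2^{-7}/28$-dense subset of $2B$ resolves the level $2^{-7}$. Proposition 3.2 gives a first window at this level. Perform stages as long as the current level $h$ exceeds $\varepsilon$ and satisfies (3.6).

Each stage multiplies $\ln(h/\eta)$ by $1-1/(2q)$. The number of stages is therefore at most

$$1+2q\ln\frac{\ln(1/\eta)}{\ln(\varepsilon/\eta)} .$$

This is $O(q)$ for $\eta=\varepsilon^2$, and $O(q\ln\ln(1/\varepsilon))$ for $\eta=\varepsilon/2$.

At the end we have a window at a level $h\le\varepsilon(\nu^{11}L)^{2q}$. By (3.4), it provides a set $X$ resolving $\min\{h,\varepsilon\}$, with $\ln|X|\le q\,\mathrm{poly}(n)\ln(\nu L)$. Lemma 3.1(i) gives a point where

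$$F\le F^*+\varepsilon/4+\eta\le F^*+\varepsilon.$$

Return its projection onto $B$. The bounds follow from Proposition 3.7 and (3.9). ∎

Since (2.1) allows an error, the polynomial estimate of $C$ has consequences beyond semialgebraic functions.

**Corollary 3.9. (Analytic pieces)** *Let $A\ge2$ and $Z=[-2,2]^n\times[-1,1]^p$. Let $f_0,\dots,f_m:Z\to\Re$ be known functions that extend holomorphically, with modulus at most $e^A$, to the complex points within sup-distance $1/A$ of $Z$. Suppose that $f$ satisfies (1.1), and that for some unknown $\theta\in[-1,1]^p$,*

$$f(x)\in\{f_j(x,\theta):j=0,\dots,m\}\quad\text{for all }x\in2B.$$

*Let $\varepsilon\le1/16$. With a black box (1.2), an $\varepsilon$-minimizer is found in at most*

$$\mathrm{poly}(n,p)\,\ln((m+1)A)\,(\ln\ln(1/\varepsilon))^k$$

*calls, where $k=2$ if $\eta\le\varepsilon^2$ and $k=3$ if $\eta\le\varepsilon/2$.*

**Proof.** Cover $Z$ by at most $(5A)^{n+p}$ cubes of half-side $1/(2A)$ centered in $Z$. If $y$ is in the cube with center $y^0$, then $\zeta\mapsto f_j(y^0+\zeta(y-y^0))$ is holomorphic and bounded by $e^A$ for $|\zeta|<2$.

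By Cauchy's estimates, the Taylor polynomial of degree $d$ at $y^0$ has error at most $e^A2^{-d}$ on that cube. This is at most $\varepsilon^2$ for some $d=O(A+\ln(1/\varepsilon))$. Apply Theorem 3.8, with tolerance $\max\{\eta,\varepsilon^2\}$, to the union of the graphs of all these polynomials. ∎

We now return to the identification problem of [5]. Recall that $\mathcal V(\bar x)$ is the subspace parallel to the affine hull of $\partial f(\bar x)$, and $\mathcal U(\bar x)=\mathcal V(\bar x)^\perp$.

**Corollary 3.10. (The $\mathcal V$-space from inexact answers without indices)** *In the setting of Theorem 3.8, suppose that $f(x)\ge f(\bar x)+\alpha\|x-\bar x\|^2$ on $B$, for some $\bar x\in B$ and $\alpha>0$. Suppose also that, near $\bar x$, $f$ is a continuous selection of finitely many $C^2$ functions.*

*Then at most $n(n+1)$ further calls produce a subspace $V$ with the following property. For all $\varepsilon$ below a threshold depending on $f$, we have $\dim V=\dim\mathcal V(\bar x)$, and the orthogonal projectors onto the two subspaces differ by $O(\varepsilon^{1/4})$, with a constant depending on $f$.*

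**Proof.** Put $t=\varepsilon^{1/4}$, so that $\|\hat x-\bar x\|=O(t^2)$. Near $\bar x$, the subdifferential is the convex hull of the gradients of the essentially active pieces [20, Proposition 4.3.1]. A piece that is essentially active at a point close enough to $\bar x$ is essentially active at $\bar x$. Hence

$$\partial f(y)\subset\partial f(\bar x)+O(\|y-\bar x\|)B.$$

For a unit vector $u$, let $g(u)$ be the slope returned for $f$ at $y=\hat x+tu$. For every unit vector $v$, (1.2) gives

$$t\langle g(u),v\rangle\le f(y+tv)-f(y)+\eta\le tf'(\bar x;v)+O(t^2).$$

So $g(u)$ is within $O(t)$ of $\partial f(\bar x)$. Also $\langle g(u),y-\bar x\rangle\ge f(y)-f(\bar x)-\eta$, whence $\langle g(u),u\rangle\ge f'(\bar x;u)-O(t)$.

Thus $d(u)=g(u)-g(-u)$ is bounded and within $O(t)$ of $\mathcal V(\bar x)$, and

$$\langle d(u),u\rangle=\omega(u)+O(t),\qquad\omega(u)=f'(\bar x;u)+f'(\bar x;-u).$$

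Here $\omega$ is a seminorm with kernel $\mathcal U(\bar x)$.

Start with $V=\{0\}$. While $V\ne\Re^n$, maximize $\langle d(u),u\rangle$ over an orthonormal basis of $V^\perp$. Stop if the maximum is at most $\sqrt t$. Otherwise add the corresponding $d(u)$ to $V$. This takes at most $n(n+1)$ calls.

If $\dim V<\dim\mathcal V(\bar x)$, then $V^\perp$ contains a unit vector of $\mathcal V(\bar x)$. For small $t$ the maximum is then bounded below by a positive constant, and so is the distance of the added vector from $V$. By induction, $V$ stays within $O(t)$ of a subspace of $\mathcal V(\bar x)$. Once the dimensions agree, $V^\perp$ is within $O(t)$ of $\mathcal U(\bar x)$. The maximum is then $O(t)$, and the process stops. ∎

Adding a known quadratic $\frac\mu2\|\cdot-x\|^2$ to $f$ preserves tameness and the $\mathcal V$-spaces, and supplies quadratic growth. After rescaling, Corollary 3.10 therefore applies at any proximal point lying in $B$, with no growth condition on $f$ itself.

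## 4 A worst-case benchmark on piecewise quadratic functions

Two examples in one variable show how far Theorem 3.8 could be improved.

First, the accuracy cannot be of smaller order than the noise. The functions $f_\pm(x)=\frac\eta2|x\mp1|$ both lie between $f_0$ and $f_0+\eta$, where $f_0(x)=\frac\eta2\max\{0,|x|-1\}$. Exact answers for $f_0$ satisfy (1.2) for both. Every point has an error of at least $\eta/2$ for one of them.

Second, the factor $\ln\ln(1/\varepsilon)$ is necessary even under the hypotheses of [5].

**Proposition 4.1. (Lower bound)** *There is a semialgebraic structure family with $n=1$, $p=2$ and three convex pieces of degree at most two, for which every deterministic method needs $\log_2\ln(1/\varepsilon)-O(1)$ calls in the worst case. This holds with exact answers that include an active index.*

**Proof.** Let $N$ be the largest integer with $16^{-N}>48\varepsilon$, and put $\beta=4^{-N}$. For $\theta\in\{4^{-1},\dots,4^{-N}\}$, define

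$$4f_\theta(x)=\begin{cases}\max\{-\beta x,\ 2\theta x-\theta^2\},&x\le\theta,\\ x^2,&x\ge\theta.\end{cases}$$

These functions satisfy (1.1) and belong to one family with parameters $(\theta,\beta)$. The minimizer is $\theta^2/(2\theta+\beta)\in[\theta/3,\theta/2]$. Two pieces with slopes of opposite signs are active there, so it is nondegenerate and strongly transversal in the sense of [5].

All $\varepsilon$-minimizers of $f_\theta$ lie in $I_\theta=(\theta/4,\theta)$, and these intervals are disjoint. Outside $I_\theta$, the answer depends only on the point called and on which side of $I_\theta$ it lies.

Suppose that $N'$ values of $\theta$ remain possible. An adversary discards the value whose interval contains the point called, if any, and those on the less populated side. At least $(N'-1)/2$ values remain. The method cannot stop while two remain, so it needs at least $\log_2(N+1)-1$ calls. ∎

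The order of the first bound in Theorem 3.8 is therefore optimal. We do not know whether the square in the second bound can be removed. Finding subclasses for which the forecasts and cells can be handled in polynomial time is also left open.
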